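\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ve}{\varepsilon}

\title{Signed volume of a prescribed box for $k$-increasing quasi-copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $k$-increasing $d$-variate quasi-copulas, $2\le k\le d$, form a chain of classes leading from supermodular quasi-copulas to copulas. Omladi\v c, Vuk and Zalar found the extreme volumes in each class when the box is free to vary. We study the range of the volume of a \emph{prescribed} box and give explicit bounds for it. The resulting formulas determine the range on every box if $d\le 2k+2$, and its upper end if $d\le 2k+4$. For all $d$ and $k$ and every box, both bounds are sharp up to a factor of $3$, the negative one with an additive error of twice the shortest side. Their relative error tends to zero, uniformly in $d$, $k$ and the box, as the ratio of the bound to the shortest side tends to infinity. For all $2\le k\le d$ we also find the exact extreme volumes among the boxes lying in a given box, and we describe all boxes and all quasi-copulas attaining the nonzero global extremes.
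\end{abstract}

\maketitle

\section{Introduction}

A copula assigns a probability to every box in $[0,1]^d$. If the sides of the box have lengths $\ell_1,\dots,\ell_d$, then by a theorem of Fr\'echet \cite{Fre35} the possible values of this probability fill the interval
\begin{equation}\label{frechet}
\Big[\max\Big\{0,\sum_{i}\ell_i-d+1\Big\},\ \min_i\ell_i\Big].
\end{equation}
Quasi-copulas, which arise as pointwise bounds of families of copulas, may give a box a volume far outside this interval.

The largest possible deviation has been studied for some time. The extreme volumes over all boxes and all quasi-copulas were found by Nelsen et al.\ \cite{Nel02} for $d=2$, by De Baets et al.\ \cite{BMUF07} for $d=3$, by \'Ubeda-Flores \cite{UF23} for $d=4$, by Bel\v sak et al.\ \cite{BOVZ} for $d\le17$, and by Omladi\v c, Vuk and Zalar \cite{OVZa} for all $d$. Open Problem 5 of the survey \cite{AGMB20} asks for these values, and also for the boxes and the quasi-copulas attaining them.

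Arias-Garc\'ia, Mesiar and De Baets \cite{AGMB17} introduced the intermediate classes of $k$-increasing quasi-copulas. The case $k=2$ gives the supermodular quasi-copulas and $k=d$ gives the copulas. The work closest to ours is the paper \cite{OVZb} of Omladi\v c, Vuk and Zalar. For $2\le k\le d$ it determines the maximal negative and positive volumes $\mathrm{MNV}(d,k)$ and $\mathrm{MPV}(d,k)$ in these classes and exhibits one extremal example. The proof averages over permutations of the coordinates. This replaces the box by a cube, so it does not tell which volumes are possible on a given box, nor whether other boxes are extremal.

We address both questions for $2\le k\le d$. We give a counterpart of \eqref{frechet} that is exact on every box when $d\le 2k+2$. In all dimensions it is asymptotically exact when the bound is large compared with the shortest side. We also classify the extremal boxes and quasi-copulas, which answers the two remaining parts of the open problem for these classes. The formulas of \cite{OVZb} are recovered as a special case. Finite differences, averaging and the symmetric extremal examples come from \cite{OVZb}. The new steps are to remove the coordinates one at a time, starting with the smallest lower endpoint, and to match the resulting bound by a sum of symmetric examples living on nested sets of coordinates.

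Section~\ref{sec:main} contains the statements and a table of examples. In Section~\ref{sec:towards} we reduce the problem to set functions (Proposition~\ref{prop:ext}), prove the bounds (Proposition~\ref{prop:upper}) and construct the examples (Proposition~\ref{prop:layers}). The theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:end} says what remains open.

\section{Statements of the main theorems}\label{sec:main}

After fixing the notation, we state the results on a prescribed box (Theorems~\ref{thm:box} and~\ref{thm:exact}), on the boxes inside a given one (Theorem~\ref{thm:local}), and on the global extremizers (Theorem~\ref{thm:class}).

Throughout, $2\le k\le d$ and $[n]=\{1,\dots,n\}$. We identify a sign $\ve\in\{+,-\}$ with $\pm1$, and put $\binom xy=0$ for integers $x<y$. A \emph{box} is a set $\cB=\prod_{i=1}^d[a_i,b_i]\subseteq[0,1]^d$ with $a_i<b_i$. We write
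\[
\ell_i=b_i-a_i,\qquad \ell_*=\min_i\ell_i,\qquad b_*=\min_i b_i .
\]
For $Z\subseteq[d]$, let $x_Z$ be the vertex of $\cB$ whose $i$-th coordinate is $a_i$ if $i\in Z$ and $b_i$ otherwise. The \emph{volume} of $\cB$ under a function $Q$ is $V_Q(\cB)=\sum_{Z\subseteq[d]}(-1)^{|Z|}Q(x_Z)$.

A function $Q:[0,1]^d\to[0,1]$ is a \emph{quasi-copula} if
\begin{itemize}
\item it vanishes when some argument is $0$, and $Q(1,\dots,1,x,1,\dots,1)=x$;
\item it is nondecreasing and $1$-Lipschitz in each variable.
\end{itemize}
It is \emph{$k$-increasing} if every function obtained from it by fixing $d-k$ arguments gives nonnegative volume to all $k$-dimensional boxes. The set $\cQ_{d,k}$ of $k$-increasing quasi-copulas is convex and compact in the uniform norm. Hence
\[
\{V_Q(\cB)\colon Q\in\cQ_{d,k}\}=[V^-(\cB),V^+(\cB)]
\]
is a closed interval.

For $n\ge k$, let $r_n^\ve$ be the integer closest to $(2n-1)/4$ among the integers $r\ge k-1$ with $(-1)^{r-k+1}=\ve$. It is unique and nondecreasing in $n$. Put
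\[
c_n^\ve=\binom{n-1}{r_n^\ve}\Big/\binom{n-1}{k-1},\qquad \kappa_n^\ve=\frac{k-1}{r_n^\ve}.
\]
The recursion in \cite{OVZb} has the solution $\gamma_i^{(k)}=\binom{d-i+k-1}{k-1}$ for $k\le i\le d$, so the formulas of \cite[Theorems 1 and 2]{OVZb} read
\begin{equation}\label{source}
\mathrm{MNV}(d,k)=-c_d^-,\qquad \mathrm{MPV}(d,k)=c_d^+ .
\end{equation}

Since $\cQ_{d,k}$ is invariant under permutations of the variables, we always number the coordinates of $\cB$ so that
\[
a_1\ge a_2\ge\dots\ge a_d .
\]
For $k\le n\le d$ define
\[
T_n^\ve=\min\Big\{b_*,\frac{\ell_1}{\kappa_n^\ve},\dots,\frac{\ell_n}{\kappa_n^\ve}\Big\},\qquad
U_n^\ve=c_n^\ve T_n^\ve+\sum_{q=n+1}^d c_{q-1}^{-\ve}\,a_q,
\]
and let
\[
U^\ve(\cB)=\min_{k\le n\le d}U_n^\ve .
\]
We omit the argument $\cB$ when it is clear. Note that $U^\ve\le U_d^\ve\le c_d^\ve$.

\begin{theorem}\label{thm:box}
Let $2\le k\le d$ and let $\cB$ be any box. Then
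\begin{equation}\label{factor3}
\tfrac13U^+\le V^+\le U^+,\qquad \tfrac13U^--2\ell_*\le -V^-\le U^- .
\end{equation}
Moreover, there is a constant $C$, independent of $d$, $k$, $\ve$ and $\cB$, such that
\begin{equation}\label{asymp}
\Big(1-\frac{C}{\log(U^\ve/\ell_*)}\Big)U^\ve\le \ve V^\ve\le U^\ve
\qquad\text{whenever } U^\ve\ge2\ell_* .
\end{equation}
\end{theorem}

In the following cases the endpoints are known exactly.

\begin{theorem}\label{thm:exact}
Let $2\le k\le d$ and let $\cB$ be any box.
\begin{enumerate}
\item If $d\le 2k+4$, then $V^+=U^+$.
\item If $d\le 2k+2$, then $V^-=\max\{-U^-,\ \sum_i\ell_i-d+1\}$.
\item If $(1-\kappa_d^\ve)\ell_*\le\kappa_d^\ve a_d$, then $\ve V^\ve=U^\ve=c_d^\ve\ell_*/\kappa_d^\ve$, with no restriction on $d$.
\end{enumerate}
\end{theorem}

For $k=d$ this is \eqref{frechet}. For fixed $k$ and large $d$, Theorem~\ref{thm:box} takes a simpler form.

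\begin{corollary}\label{cor:asymp}
Fix $k\ge2$ and $\delta\in(0,1)$. As $d\to\infty$, uniformly over all boxes $\cB\subseteq[\delta,1]^d$,
\[
V^\pm(\cB)=\pm(1+o(1))\,\frac{(k-1)!}{\sqrt{2\pi}\,d^{\,k-1/2}}
\sum_{z\text{ vertex of }\cB}\min\Big\{z_1,\dots,z_d,\frac{d\,\ell_*}{2k-2}\Big\}.
\]
\end{corollary}

The next theorem is an exact local version of \eqref{source}, which is its special case $\cB=[0,1]^d$.

\begin{theorem}\label{thm:local}
Let $2\le k\le d$ and let $\cB$ be any box. The maximum of $\ve V_Q(\cB')$ over all $Q\in\cQ_{d,k}$ and all boxes $\cB'\subseteq\cB$ equals $c_d^\ve\min\{b_*,\ell_*/\kappa_d^\ve\}$.
\end{theorem}

Finally, let $\cR^\ve=\{r_d^\ve-2,r_d^\ve\}$ if $d=2r_d^\ve-1\ge 2k+1$, and $\cR^\ve=\{r_d^\ve\}$ otherwise.

\begin{theorem}\label{thm:class}
Let $2\le k\le d$, and assume $k<d$ if $\ve=-$. A box $\cB$ and a quasi-copula $Q\in\cQ_{d,k}$ satisfy $V_Q(\cB)=\ve c_d^\ve$ if and only if there is a probability vector $(p_r)_{r\in\cR^\ve}$ such that
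\begin{equation}\label{extremal}
\cB=\Big[1-\sum_{r\in\cR^\ve}p_r\frac{k-1}{r},\,1\Big]^d,\qquad
Q(x_Z)=\sum_{r\in\cR^\ve}p_r\binom{r-|Z|}{k-1}\Big/\binom r{k-1}\quad\text{for all }Z\subseteq[d].
\end{equation}
Every probability vector occurs. In particular, if $\cR^\ve$ has one element, then $[1-\kappa_d^\ve,1]^d$ is the only extremal box.
\end{theorem}

The examples in \cite{OVZb} are those in which one $p_r$ equals $1$. The number $\alpha_{i_0}^{(k)}/\gamma_{i_0}^{(k)}$ given there should be read as the side length of the cube rather than its lower endpoint.

Table~\ref{tab} illustrates Theorem~\ref{thm:exact} in dimension $6$, where it applies to every $k\ge2$.

\begin{table}[h]
\caption{The interval $[V^-(\cB),V^+(\cB)]$ for three boxes and $d=6$.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\cB\backslash k$&2&3&4&5&6\\ \hline
$[\frac12,1]^6$&$[-2,\frac74]$&$[-\frac34,\frac12]$&$[-\frac13,\frac12]$&$[-\frac18,\frac12]$&$[0,\frac12]$\\ \hline
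$[\frac16,1]^6$&$[0,\frac54]$&$[0,\frac56]$&$[0,\frac56]$&$[0,\frac56]$&$[0,\frac56]$\\ \hline
$\prod_{i=1}^6[\frac{7-i}8,1]$&$[-\frac78,\frac{11}{16}]$&$[-\frac38,\frac14]$&$[-\frac16,\frac14]$&$[-\frac1{16},\frac14]$&$[0,\frac14]$\\ \hline
\end{tabular}
\end{table}

\section{Towards the proofs of Theorems \ref{thm:box}--\ref{thm:class}}\label{sec:towards}

We first replace a quasi-copula by its values at the vertices of the box. We then bound the volume of such a set function and build set functions that come close to the bound. The section ends with the estimates needed to compare the two.

Let $f$ be a real function on the subsets of a finite set $E$. For disjoint $Z,K\subseteq E$ put
\[
\nabla_Kf(Z)=\sum_{L\subseteq K}(-1)^{|L|}f(Z\cup L).
\]
For $i\notin Z\cup K$ we have
\begin{equation}\label{split}
\nabla_Kf(Z)=\nabla_{K\cup\{i\}}f(Z)+\nabla_Kf(Z\cup\{i\}).
\end{equation}
Call $f$ \emph{$j$-admissible} if $\nabla_Kf(Z)\ge0$ whenever $0\le|K|\le j$. Write
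\[
V(f)=\nabla_Ef(\emptyset),\qquad t(f)=f(\emptyset),\qquad v_i(f)=f(\{i\}),\qquad u_i(f)=t(f)-v_i(f).
\]
We say that $f$ \emph{fits} $\cB$ if $E=[d]$, $f$ is $k$-admissible, and $v_i(f)\le a_i$ and $u_i(f)\le\ell_i$ for all $i$.

The following proposition uses multilinear interpolation, as in \cite{BOVZ,OVZb}. We add a positive measure to complete the margins, which allows the box to be arbitrary.

\begin{proposition}\label{prop:ext}
\begin{enumerate}
\item If $Q\in\cQ_{d,k}$, then $f(Z)=Q(x_Z)$ fits $\cB$ and $V(f)=V_Q(\cB)$.
\item If $f$ fits $\cB$, then there is $Q\in\cQ_{d,k}$ with $V_Q(\cB)=V(f)+e(f)$, where
\[
e(f)=\max\Big\{0,\ \sum_i\ell_i-d+1-t(f)+\sum_iv_i(f)\Big\}.
\]
Moreover, $e(f)\le\min_i(\ell_i-u_i(f))\le\ell_*$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Taking $k-j$ sides of the form $[0,x]$ shows that $Q$ is $j$-increasing for $j\le k$ (cf.\ \cite[Lemma 2]{AGMB17}). The number $\nabla_Kf(Z)$ is the volume of a $|K|$-dimensional face of $\cB$, so $f$ is $k$-admissible. Monotonicity and the boundary condition give $v_i\le a_i$, and the Lipschitz condition gives $u_i\le \ell_i$.

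(2) Let $\varphi_i$ and $\psi_i$ be the uniform distribution functions on $[0,a_i]$ and $[a_i,b_i]$. If $a_i=0$, put $\varphi_i=\psi_i$; in that case $f(Z)=0$ for all $Z\ni i$. Then $\varphi_i\ge\psi_i$. Define
\[
F(x)=\sum_{Z\subseteq[d]}f(Z)\prod_{i\in Z}(\varphi_i-\psi_i)(x_i)\prod_{i\notin Z}\psi_i(x_i).
\]
This function vanishes when an argument is $0$, and $V_F(\cB)=V(f)$. For an increment $\Delta$ in the $i$-th variable and $i\notin Z$,
\[
f(Z\cup\{i\})\Delta(\varphi_i-\psi_i)+f(Z)\Delta\psi_i
=f(Z\cup\{i\})\Delta\varphi_i+\nabla_{\{i\}}f(Z)\Delta\psi_i .
\]
By repeated use of this identity, a mixed increment of $F$ in at most $k$ variables is a nonnegative combination of numbers $\nabla_Kf(Z)$ with $|K|\le k$. So $F$ is $j$-increasing for all $j\le k$. Its $i$-th margin $F_i=v_i\varphi_i+u_i\psi_i$ has density at most $1$ and total mass $t=t(f)\le1$.

If $t=1$, all margins are uniform and we put $Q=F$. Then $u_i=\ell_i$ for all $i$, and $e(f)=0$.

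If $t<1$, then $H_i(x)=(x-F_i(x))/(1-t)$ is a continuous distribution function on $[0,1]$. It gives $[a_i,b_i]$ the probability $\pi_i=(\ell_i-u_i)/(1-t)$. There is a distribution function $H$ with margins $H_i$ and
\[
V_H(\cB)=\max\Big\{0,\sum_i\pi_i-d+1\Big\}\le\min_i\pi_i .
\]
Indeed, place consecutive arcs of lengths $1-\pi_i$ on a circle of length $1$ and choose a uniform point of the circle. Draw the $i$-th coordinate from $H_i$, conditioned to lie outside $[a_i,b_i]$ if the point is in the $i$-th arc, and inside otherwise. Put $Q=F+(1-t)H$. Since $u_i=t-v_i$, we have $(1-t)V_H(\cB)=e(f)$.

In both cases $Q$ satisfies the boundary condition and is $j$-increasing for $j\le k$. As $k\ge2$, an increment of $Q$ in one variable is nondecreasing in the other variables. It is therefore bounded by the increment of the margin, which is the Lipschitz condition.
\end{proof}

The next lemma expresses the averaging and the change of variables of \cite{OVZb} as a pair of identities. For $j=1$ the argument goes back to Grabisch and Miranda \cite{GM15}.

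\begin{lemma}\label{lem:sym}
Let $|E|=n\ge j\ge1$ and let $f$ be $j$-admissible. For $j-1\le r\le n-1$, let $p_r\ge0$ be $\binom r{j-1}$ times the average of $\nabla_Kf(Z)$ over all disjoint $Z,K$ with $|K|=j$ and $|Z|=r-j+1$. Then
\[
t(f)=\sum_rp_r+\sum_{|K|<j}\nabla_Kf(E\setminus K),\qquad
V(f)=\sum_r(-1)^{r-j+1}\frac{\binom{n-1}{r}}{\binom{n-1}{j-1}}\,p_r .
\]
\end{lemma}

\begin{proof}
Order $E$. Starting from $\nabla_\emptyset f(\emptyset)$, apply \eqref{split} with each element in turn to all terms that still have $|K|<j$. At the end, each term $\nabla_Kf(E\setminus K)$ with $|K|<j$ appears once. In every other term $|K|=j$, the set $Z\cup K$ consists of the first $r+1$ elements for some $r$, and the last of these lies in $K$. There are $\binom r{j-1}$ such terms for each $r$. Averaging over the orderings gives the first identity.

For the second, average $V(f)=\sum_{Z\subseteq E\setminus K}(-1)^{|Z|}\nabla_Kf(Z)$ over the sets $K$ of size $j$ and use
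\begin{equation}\label{binom}
\binom{n-1}{j-1}\binom{n-j}{r-j+1}=\binom{n-1}{r}\binom r{j-1}.\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{lem:two}
If $f$ is $k$-admissible and $|E|=n\ge k$, then $\ve V(f)\le c_n^\ve\min\{t(f),u_i(f)/\kappa_n^\ve\}$ for every $i\in E$.
\end{lemma}

\begin{proof}
Consider the integers $r\ge k-1$ with $(-1)^{r-k+1}=\ve$. The midpoint of two of them is an integer, and no integer lies strictly between $(n-1)/2$ and $n/2$. Hence $r_n^\ve$ is a closest one to both $(n-1)/2$ and $n/2$. It therefore maximizes both $\binom{n-1}r$ and $\binom{n-2}{r-1}$ among them.

Lemma~\ref{lem:sym} with $j=k$ now gives $\ve V(f)\le c_n^\ve t(f)$. The function $\nabla_{\{i\}}f$ on $E\setminus\{i\}$ is $(k-1)$-admissible, has the same volume as $f$, and takes the value $u_i(f)$ at $\emptyset$. Lemma~\ref{lem:sym} with $j=k-1$ gives
\[
\ve V(f)\le u_i(f)\binom{n-2}{r_n^\ve-1}\Big/\binom{n-2}{k-2}=u_i(f)\,c_n^\ve/\kappa_n^\ve .\qedhere
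\]
\end{proof}

\begin{proposition}\label{prop:upper}
If $f$ fits $\cB$, then $\ve V(f)\le U^\ve$. In particular, $\ve V^\ve\le U^\ve$.
\end{proposition}

\begin{proof}
Put $f_q(Z)=f(Z\cup\{q\})$ for $Z\subseteq[q-1]$, and let $f|_{[n]}$ be the restriction of $f$ to the subsets of $[n]$. Sorting sets by their largest element gives
\begin{equation}\label{peel}
V(f)=V(f|_{[n]})-\sum_{q=n+1}^dV(f_q),\qquad 0\le n\le d .
\end{equation}
All these functions are $k$-admissible. Also $t(f_q)=v_q\le a_q$, and $t(f)=v_i+u_i\le b_i$ for every $i$. For $n\ge k$, Lemma~\ref{lem:two} gives $\ve V(f|_{[n]})\le c_n^\ve T_n^\ve$ and $-\ve V(f_q)\le c_{q-1}^{-\ve}a_q$. Thus $\ve V(f)\le U_n^\ve$. The last claim follows from Proposition~\ref{prop:ext}(1).
\end{proof}

We turn to the examples. For $k\le N\le d$ and $r\ge k-1$, define a function on the subsets of $[d]$ by
\[
g_{N,r}(Z)=\binom{r-|Z|}{k-1}\Big/\binom r{k-1}\quad\text{if }Z\subseteq[N],\qquad g_{N,r}(Z)=0\quad\text{otherwise}.
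\]
If $Z\not\subseteq[N]$, then $\nabla_Kg_{N,r}(Z)=0$. If $Z\subseteq[N]$ and $j=|K\cap[N]|\le k$, then Pascal's rule gives
\begin{equation}\label{gdiff}
\binom r{k-1}\nabla_Kg_{N,r}(Z)=
\begin{cases}
\binom{r-|Z|-j}{k-1-j},& j<k,\\
1,& j=k\text{ and }|Z|=r-k+1,\\
0,& j=k\text{ and }|Z|\ne r-k+1.
\end{cases}
\end{equation}
So $g_{N,r}$ is $k$-admissible. It has $t=1$, with $v_i=1-(k-1)/r$ for $i\le N$ and $v_i=0$ for $i>N$. Expanding the volume with $K=[k]$ and using \eqref{binom}, we get
\[
V(g_{N,r})=(-1)^{r-k+1}\binom{N-1}r\Big/\binom{N-1}{k-1}.
\]
We abbreviate $g_N^\ve=g_{N,r_N^\ve}$, so that $V(g_N^\ve)=\ve c_N^\ve$.

The following values are read off from the definitions:
\begin{equation}\label{small}
\begin{aligned}
r_n^+&=k-1&&(n\le2k),& c_n^+&=1&&(n\le 2k+1),\\
r_n^+&=k+1&&(2k<n\le2k+4),\quad& c_n^+&=\tfrac{(n-k)(n-k-1)}{k(k+1)}&&(2k<n\le2k+4),\\
r_n^-&=k&&(n\le 2k+2),& c_n^-&=\tfrac{n-k}k&&(n\le2k+3).
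\end{aligned}
\end{equation}
For $k\le n\le N$ put
\[
S^\ve(n,N)=c_n^\ve+(1-\kappa_N^\ve)\sum_{q=n+1}^Nc_{q-1}^{-\ve}.
\]
The next proposition reduces the sharpness of $U^\ve$ to a comparison of $S^\ve(n,N)$ with $c_N^\ve$, two numbers that do not depend on the box.

\begin{proposition}\label{prop:layers}
Let $(\ve,\nu)$ be one of the pairs $(+,2k+1)$, $(-,2k+1)$, $(-,k)$, and assume $\nu\le d$. There are $n\in\{\nu,\dots,d\}$ and $w_n,\dots,w_d\ge0$ such that $f=\sum_Nw_Ng_N^\ve$ fits $\cB$, $\sum_Nw_N\kappa_N^\ve\le\ell_*$, and the numbers
\[
X=\ve V(f)=\sum_Nw_Nc_N^\ve,\qquad Y=\sum_Nw_NS^\ve(n,N)
\]
satisfy, in the three cases respectively,
\begin{enumerate}
\item[(a)] $U^+\le Y+\eta$ and $V^+\ge X+\eta$ for some $\eta\ge0$;
\item[(b)] $U^-\le Y+3\ell_*$ and $-V^-\ge X-\ell_*$;
\item[(c)] $U^-\le Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $0\le s<a_\nu$, let $N(s)=|\{i\colon a_i>s\}|$. Then $N(s)\ge\nu$, and so $\kappa_{N(s)}^\ve<1$. For $0\le\sigma\le a_\nu$ put
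\[
f^\sigma=\int_0^\sigma\frac{g_{N(s)}^\ve}{1-\kappa_{N(s)}^\ve}\,ds,\qquad
h(\sigma)=\int_0^\sigma\frac{\kappa_{N(s)}^\ve}{1-\kappa_{N(s)}^\ve}\,ds .
\]
Since $i\le N(s)$ if and only if $s<a_i$, we have
\[
v_i(f^\sigma)=\min\{\sigma,a_i\},\qquad t(f^\sigma)=\sigma+h(\sigma),\qquad
u_i(f^\sigma)=h(\sigma)+\max\{0,\sigma-a_i\}.
\]
Take the largest $\sigma\in[0,a_\nu]$ for which $f^\sigma$ fits $\cB$, and write $f=f^\sigma$ and $t=t(f)$. Let $n=N(\sigma)$ if $\sigma<a_\nu$, and $n=\nu$ otherwise. Then $f=\sum_{N\ge n}w_Ng_N^\ve$, where $w_N\ge0$, $\sum_Nw_N=t$ and $\sum_Nw_N\kappa_N^\ve=h(\sigma)\le\ell_*$.

For $q>n$ we have $a_q\le\sigma$, so $a_q=v_q(f)=\sum_{N\ge q}w_N(1-\kappa_N^\ve)$. Therefore
\begin{equation}\label{Y}
Y=c_n^\ve t+\sum_{q=n+1}^dc_{q-1}^{-\ve}a_q,\qquad\text{that is,}\qquad U_n^\ve=Y+c_n^\ve(T_n^\ve-t).
\end{equation}
Proposition~\ref{prop:ext} gives $V^+\ge X$ if $\ve=+$, and $-V^-\ge X-\ell_*$ if $\ve=-$.

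\smallskip
\noindent\textbf{Case 1: $\sigma<a_\nu$.} By maximality of $\sigma$, we have $u_i(f)=\ell_i$ for some $i$. If $i>n$, then $t=a_i+\ell_i\ge b_*$. If $i\le n$, then $\ell_i=h(\sigma)\le\kappa_n^\ve t$, because $\kappa_N^\ve$ is nonincreasing in $N$. Either way $T_n^\ve\le t$, so $U^\ve\le Y$. All claims hold, with $\eta=0$.

\smallskip
\noindent\textbf{Case 2: $\sigma=a_\nu$.} Now $n=\nu$. Claim (c) follows from \eqref{Y} and $c_k^-=0$.

For (b), choose $i$ with $\ell_i=\ell_*$. If $i\le n$, then $T_n^-\le\ell_*/\kappa_n^-$. If $i>n$, then $T_n^-\le b_i\le\sigma+\ell_*\le t+\ell_*$. In both cases
\[
c_n^-(T_n^--t)\le\frac{c_n^-}{\kappa_n^-}\,\ell_*=\frac{k+1}{k-1}\,\ell_*\le3\ell_* .
\]

For (a), let $\eta=\min_j(\ell_j-u_j(f))$, attained at $j=i$. The function $g_{d,k-1}$ equals $1$ at $\emptyset$ and $0$ elsewhere, so $f+\eta g_{d,k-1}$ fits $\cB$. Hence $V^+\ge X+\eta$. If $i\ge2k+1$, then $t+\eta=b_i\ge b_*$, and \eqref{Y} with $c_{2k+1}^+=1$ gives $U_{2k+1}^+\le Y+\eta$. If $i\le2k$, then $\ell_i=t+\eta-a_{2k+1}$. Since $c_{2k}^+=\kappa_{2k}^+=c_{2k}^-=1$, we get
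\[
U_{2k}^+\le\ell_i+a_{2k+1}+\sum_{q>2k+1}c_{q-1}^-a_q=Y+\eta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:S}
Let $2k+1\le n\le N$ and $\theta_N=(N-2k)^2/N$. Then $S^\ve(n,N)\le3c_N^\ve$. Moreover, for an absolute constant $C_1$,
\[
S^\ve(n,N)\le\Big(1+\frac{C_1}{1+\theta_N}\Big)c_N^\ve,\qquad
\log\frac{c_N^\ve}{\kappa_N^\ve}\le C_1(1+\theta_N).
\]
\end{lemma}

\begin{proof}
Put $D=N-2k$. For $q\ge2k$ let $c_q=\binom{q-1}{\lfloor(q-1)/2\rfloor}/\binom{q-1}{k-1}$, so that $c_{2k}=1$. For these $q$ we have $q-2\le2r_q^\pm\le q+1$, whence
\begin{equation}\label{parity}
\frac{q-1}{q+1}\,c_q\le c_q^\pm\le c_q,\qquad \kappa_q^\pm\ge\frac{2k-2}{q+1}.
\end{equation}
For $q>2k$, the ratio $c_q/c_{q-1}$ equals $2(q-k)/q$ if $q$ is even and $2(q-k)/(q-1)$ if $q$ is odd. Thus
\begin{equation}\label{ratio}
1+\frac{q-2k}q\le\frac{c_q}{c_{q-1}}\le1+\frac{q-2k+1}{q-1}.
\end{equation}

\smallskip
\noindent\textbf{The factor $3$.} We may assume $n<N$, so that $D\ge2$ and $N\ge6$. Both $q-2k$ and $c_{q-1}$ increase with $q$. By \eqref{ratio} and Chebyshev's sum inequality,
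\[
c_N-c_n\ge\sum_{q=n+1}^N\frac{q-2k}N\,c_{q-1}\ge\frac{D+2}{2N}\sum_{q=n+1}^Nc_{q-1}.
\]
By \eqref{parity}, $1-\kappa_N^\ve\le(D+3)/(N+1)$. With $\rho=\frac{2N(D+3)}{(N+1)(D+2)}\ge1$ we obtain
\[
S^\ve(n,N)\le c_n+\rho(c_N-c_n)\le\rho c_N\le\frac{2N(D+3)}{(N-1)(D+2)}\,c_N^\ve\le3c_N^\ve .
\]

\smallskip
\noindent\textbf{The finer bound.} For $n<q\le N$ and $i=N+1-q$,
\[
1-\kappa_N^\ve-\frac{q-2k}q\le\frac{2k}q\cdot\frac{i}{N+1}+\frac2{N+1}\le\frac{3i}N .
\]
Together with \eqref{ratio}, this gives
\[
S^\ve(n,N)\le c_N+\frac3N\sum_{i=1}^Di\,c_{N-i}.
\]
For $i\le D$, at least half of the indices $q=N-i+1,\dots,N$ satisfy $q-2k\ge D/2$. So \eqref{ratio} gives
\[
c_{N-i}\le\Big(1+\frac D{2N}\Big)^{-i/2}c_N\le\Big(1-\frac D{6N}\Big)^ic_N,
\]
where we used $(1+x)^{-1/2}\le1-x/3$ on $[0,\frac12]$. Since $\sum_iiz^i\le(1-z)^{-2}$ for $0\le z<1$,
\[
S^\ve(n,N)\le\Big(1+\frac{108}{\theta_N}\Big)\Big(1+\frac2{N-1}\Big)c_N^\ve .
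\]
As $\theta_N\le N$, this proves the claim for $\theta_N\ge1$. For $\theta_N<1$ it follows from the factor $3$.

\smallskip
\noindent\textbf{The logarithm.} By \eqref{ratio}, $\log c_N\le D(D+1)/(N-1)\le3\theta_N$. By \eqref{parity}, $1/\kappa_N^\ve\le(N+1)/k$. This is at most $5$ if $D\le N/2$, and at most $N<4\theta_N$ otherwise.
\end{proof}

\section{Proofs of Theorems \ref{thm:box}--\ref{thm:class}}\label{sec:proofs}

We begin with the exact cases, since they are used for small $d$ in Theorem~\ref{thm:box}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(3) The assumption says that $f=(\ell_*/\kappa_d^\ve)g_d^\ve$ fits $\cB$. As $u_i(f)=\ell_*$ for all $i$, we have $e(f)=0$. Hence $\ve V^\ve\ge c_d^\ve\ell_*/\kappa_d^\ve\ge U_d^\ve\ge U^\ve$, and Proposition~\ref{prop:upper} gives equality.

(1) If $d\le2k$, then $\kappa_d^+=1$ and (3) applies. Let $2k<d\le2k+4$. For $2k+1<q\le N\le d$, \eqref{small} gives
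\[
c_q^+-c_{q-1}^+=\frac2{k+1}\cdot\frac{q-1-k}k=(1-\kappa_N^+)c_{q-1}^- .
\]
So $S^+(n,N)=c_N^+$ for $2k+1\le n\le N\le d$. In Proposition~\ref{prop:layers}(a) we then have $X=Y$, and $V^+\ge U^+$ follows. The reverse inequality is Proposition~\ref{prop:upper}.

(2) Write $W=\sum_i\ell_i-d+1$. Let $Q\in\cQ_{d,k}$ and $f(Z)=Q(x_Z)$. We claim that $V(f_q)\le v_q$ for every $q$. For $q\le k$ this follows from \eqref{split}. For $q>k$ it follows from Lemma~\ref{lem:two}, since $c_{q-1}^+=1$. The Lipschitz condition gives $t(f)\ge\sum_ib_i-d+1$. So \eqref{peel} with $n=0$ yields $V(f)\ge t(f)-\sum_qv_q\ge W$. With Proposition~\ref{prop:upper}, this shows $V^-\ge\max\{-U^-,W\}$.

Conversely, take $f$ from Proposition~\ref{prop:layers}(c). By \eqref{small},
\[
S^-(n,N)=\frac{n-k}k+\frac{N-n}k=c_N^-,
\]
so $V(f)=-X=-Y\le-U^-$. All $r_N^-$ equal $k$, so $f(Z)=0$ for $|Z|\ge2$ and $V(f)=t(f)-\sum_iv_i(f)$. Proposition~\ref{prop:ext} now gives
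\[
V^-\le V(f)+e(f)=\max\{V(f),W\}\le\max\{-U^-,W\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
The upper bounds are Proposition~\ref{prop:upper}.

Let $d\le2k$. Then $V^+=U^+$ and $U^-\le U_d^-\le\frac{d-k}{k-1}\ell_*\le2\ell_*$. Also $V^-\le\ell_*$, as any copula shows. This gives \eqref{factor3}, and \eqref{asymp} for any $C\ge2$.

Let $d>2k$, and use Proposition~\ref{prop:layers} with $\nu=2k+1$. Lemma~\ref{lem:S} gives $Y\le3X$, so (a) and (b) imply \eqref{factor3}. They also imply
\[
U^\ve-\ve V^\ve\le4\ell_*+Y-X\le4\ell_*+C_1\sum_N\frac{w_Nc_N^\ve}{1+\theta_N}.
\]
Put $\Lambda=U^\ve/\ell_*\ge2$ and split the last sum in two. The indices with $c_N^\ve/\kappa_N^\ve\le\sqrt\Lambda$ contribute at most
\[
\sqrt\Lambda\sum_Nw_N\kappa_N^\ve\le\sqrt\Lambda\,\ell_*=U^\ve/\sqrt\Lambda .
\]
For the other indices, Lemma~\ref{lem:S} gives $1+\theta_N\ge(\log\Lambda)/(2C_1)$. Moreover, $\sum_Nw_Nc_N^\ve=X\le U^\ve$ by Proposition~\ref{prop:upper}. Hence
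\[
U^\ve-\ve V^\ve\le\Big(\frac4\Lambda+\frac{C_1}{\sqrt\Lambda}+\frac{2C_1^2}{\log\Lambda}\Big)U^\ve,
\]
which proves \eqref{asymp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asymp}]
Put $T=\min\{b_*,d\ell_*/(2k-2)\}$ and $\alpha_i=a_{d+1-i}$. The sum over the vertices equals $2^dI$, where
\[
I=2^{-d}T+\sum_{i=1}^d2^{-i}\min\{\alpha_i,T\}\ge\delta T .
\]
For $0\le j\le d$ let $I_j=2^{-j}T+\sum_{i\le j}2^{-i}\alpha_i$, so that $I_j\ge I$. With $c_d$ as in the proof of Lemma~\ref{lem:S}, for each fixed $j$ we have
\[
c_{d-j}^\pm\sim2^{-j}c_d,\qquad \kappa_{d-j}^\pm\sim\frac{2k-2}d,\qquad
c_d\sim\frac{2^d(k-1)!}{\sqrt{2\pi}\,d^{\,k-1/2}} .
\]

Fix $J$. For $j\le J$ these relations give $U_{d-j}^\ve\ge(1-o(1))c_dI_j$. For $j>J$, keeping only the terms with $q>d-J$ gives $U_{d-j}^\ve\ge(1-o(1))c_d(I-2^{-J}T)$.

For the opposite estimate, let $T'=(1-\frac{2k-2}d)T$ and $j=\min\{J,|\{i\colon\alpha_i<T'\}|\}$. If $T=b_*$, then $T_{d-j}^\ve\le T$. Otherwise, an index $i$ with $\ell_i=\ell_*$ has $a_i\ge T-\ell_*=T'$, so $i\le d-j$ and $T_{d-j}^\ve\le(1+o(1))T$. In both cases $U_{d-j}^\ve\le(1+o(1))c_dI_j$. Furthermore,
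\[
I_j-I=\sum_{i>j}2^{-i}\big(T-\min\{\alpha_i,T\}\big)\le2^{-J}T+(T-T').
\]
As $T\le I/\delta$ and $J$ is arbitrary, $U^\ve\sim c_dI$ uniformly. Since $T\ge\ell_*$ for large $d$, we have $U^\ve/\ell_*\to\infty$ uniformly, and \eqref{asymp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $T=\min\{b_*,\ell_*/\kappa_d^\ve\}$. Passing to a smaller box increases neither $b_*$ nor $\ell_*$, so Proposition~\ref{prop:upper} gives $\ve V_Q(\cB')\le c_d^\ve T$. The box $\cB'=\prod_i[b_i-\kappa_d^\ve T,b_i]$ lies in $\cB$. The function $f=Tg_d^\ve$ fits $\cB'$, and each $u_i(f)$ equals the side length of $\cB'$. Thus $e(f)=0$, and the bound is attained by Proposition~\ref{prop:ext}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Under the assumptions, $c_d^\ve>0$. The set $\cR^\ve$ consists exactly of the maximizers of $\binom{d-1}r$ among the $r\ge k-1$ with $(-1)^{r-k+1}=\ve$. If \eqref{extremal} holds, then $V_Q(\cB)=\sum_rp_rV(g_{d,r})=\ve c_d^\ve$.

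Conversely, let $V_Q(\cB)=\ve c_d^\ve$ and $f(Z)=Q(x_Z)$. With the numbers $p_r$ of Lemma~\ref{lem:sym} for $j=k$, equality holds throughout
\[
\ve V(f)\le c_d^\ve\sum_rp_r\le c_d^\ve t(f)\le c_d^\ve .
\]
Hence $t(f)=1$, $(p_r)$ is a probability vector supported on $\cR^\ve$, and $\nabla_Kf([d]\setminus K)=0$ for $|K|<k$. Call $|Z|$ the \emph{level} of a difference $\nabla_Kf(Z)$ with $|K|=k$. These differences are nonnegative, so they vanish on every level $m$ with $m+k-1\notin\cR^\ve$.

\smallskip
\noindent\textbf{Claim.} If $m+k-1\in\cR^\ve$, then all differences on level $m$ are equal.

\smallskip
\noindent\emph{Proof of Claim.} By parity, the differences on levels $m\pm1$ vanish. Let $Z,L$ be disjoint with $|L|=k-1$, and let $i,j\notin Z\cup L$ be distinct. Expanding $\nabla_{L\cup\{i,j\}}f(Z)$ in two ways gives
\[
\nabla_{L\cup\{i\}}f(Z)-\nabla_{L\cup\{i\}}f(Z\cup\{j\})
=\nabla_{L\cup\{j\}}f(Z)-\nabla_{L\cup\{j\}}f(Z\cup\{i\}).
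\]
The case $|Z|=m$ shows that a difference $\nabla_Kf(Z')$ on level $m$ is unchanged when an element of $K$ is exchanged with an element outside $Z'\cup K$. The case $|Z|=m-1$ shows the same for an exchange between $K$ and $Z'$. Since $K\neq\emptyset$, an exchange between $Z'$ and the outside is a composition of three such exchanges. So all pairs $(Z',K)$ on level $m$ give the same value.\hfill$\blacksquare$

\smallskip
By the Claim and \eqref{gdiff}, the functions $f$ and $g=\sum_rp_rg_{d,r}$ have the same differences of order $k$. Also $\nabla_Kg([d]\setminus K)=0$ for $|K|<k$, because $r\le d-1$ for $r\in\cR^\ve$. Repeated use of \eqref{split} expresses every value of a set function through differences of these two kinds. Hence $f=g$. Finally, $t(f)=1$ forces $b_i=1$ for all $i$, and the boundary condition gives
\[
a_i=f(\{i\})=1-\sum_rp_r\frac{k-1}r .
\]
This is \eqref{extremal}.

For any probability vector on $\cR^\ve$, the function $\sum_rp_rg_{d,r}$ fits the cube in \eqref{extremal} with $e=0$. So this cube is extremal for some $Q\in\cQ_{d,k}$. Since $|\cR^\ve|\le2$, the cube determines the vector, and therefore every vector occurs.
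\end{proof}

\section{Concluding remarks and future research}\label{sec:end}

We have refined the global extreme volumes of \cite{OVZb} to bounds for each individual box, found their exact local version, and classified the global extremizers.

We have not determined $V^+$ exactly on every box when $d>2k+4$, nor $V^-$ when $d>2k+2$. The formula in Theorem~\ref{thm:exact}(2) can fail outside its range. Take $k=2$, $d=7$ and $\cB=[\frac1{30},\frac12]^7$, where it would give $V^-=-U^-=-\frac15$. If $f$ fits $\cB$, then applying Lemma~\ref{lem:sym} to $Z\mapsto f(Z\cup\{i\})$ and averaging over $i$ gives $\sum_r(1-\frac1r)p_r\le\frac1{30}$, where the $p_r$ are those of $f$. Hence
\[
-V(f)\le\tfrac52p_2+\tfrac52p_4+\tfrac16p_6\le\tfrac16 .
\]

It would be interesting to know whether the exact endpoints are always attained by applying Proposition~\ref{prop:ext} to nonnegative combinations of the functions $g_{N,r}$, with $r$ no longer tied to $N$. A positive answer would reduce the problem for every box to a linear program with $O(d^2)$ variables. We also do not know the best constant that can replace $3$ in \eqref{factor3}.

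\begin{thebibliography}{99}

\bibitem{AGMB17} J.\,J. Arias-Garc\'ia, R. Mesiar, B. De Baets, The unwalked path between quasi-copulas and copulas: Stepping stones in higher dimensions, \emph{Int. J. Approx. Reasoning} \textbf{80} (2017), 89--99.

\bibitem{AGMB20} J.\,J. Arias-Garc\'ia, R. Mesiar, B. De Baets, A hitchhiker's guide to quasi-copulas, \emph{Fuzzy Sets and Systems} \textbf{393} (2020), 1--28.

\bibitem{BOVZ} M. Bel\v sak, M. Omladi\v c, M. Vuk, A. Zalar, Extreme values of the mass distribution associated with $d$-quasi-copulas via linear programming, arXiv:2410.19339.

\bibitem{BMUF07} B. De Baets, H. De Meyer, M. \'Ubeda-Flores, Extremes of the mass distribution associated with a trivariate quasi-copula, \emph{C. R. Acad. Sci. Paris, Ser. I} \textbf{344} (2007), 587--590.

\bibitem{Fre35} M. Fr\'echet, G\'en\'eralisation du th\'eor\`eme des probabilit\'es totales, \emph{Fund. Math.} \textbf{25} (1935), 379--387.

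\bibitem{GM15} M. Grabisch, P. Miranda, Exact bounds of the M\"obius inverse of monotone set functions, 2015, arXiv:1503.08550.

\bibitem{Nel02} R.\,B. Nelsen, J.\,J. Quesada-Molina, J.\,A. Rodr\'iguez-Lallena, M. \'Ubeda-Flores, Some new properties of quasi-copulas, in: \emph{Distributions with Given Marginals and Statistical Modelling}, Kluwer, 2002, 187--194.

\bibitem{OVZa} M. Omladi\v c, M. Vuk, A. Zalar, Extreme mass distributions for quasi-copulas, 2025.

\bibitem{OVZb} M. Omladi\v c, M. Vuk, A. Zalar, Maximal signed volume for (multivariate) supermodular quasi-copulas, arXiv preprint, December 2025.

\bibitem{UF23} M. \'Ubeda-Flores, Extreme values of the mass distribution associated with a tetravariate quasi-copula, \emph{Fuzzy Sets and Systems} (2023).

\end{thebibliography}

\end{document}
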